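# The limits of affine equivariant robust portfolio estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust estimators and robust counterparts are used in the hope of improving on the sample efficient frontier. We study all procedures that minimize a convex, positively homogeneous, affine equivariant objective over a compact convex set of fully invested portfolios. Returns are normal or a normal scale mixture, and there are $S$ observations of $n$ assets, $3\le n<S$. We bound the law of every such portfolio, up to a polynomial factor and a small remainder, by the laws of Markowitz portfolios with the true covariance matrix and Gaussian noise in the mean. Their two parameters are confined to an ellipse whose boundary corresponds to the classical estimator.

For normal returns and portfolios of bounded risk, it follows that the classical frontier from $(1+o(1))S$ observations contains a portfolio with asymptotically no more true risk and no less true expected return. This requires only that the size of the objective and the maximal Sharpe ratio be subexponential in $S$. For scale mixtures we prove a corresponding bound, with the observations weighted by their true scales. An example shows that Michaud's averaging can escape the bound.

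**Keywords:** portfolio optimization, robust counterpart, affine equivariance

**AMS subject classification:** 62H12, 62P05, 60D05, 90C25

## 1 Introduction

Schöttle and Werner [15] show that classical, robust and resampled portfolio estimators all converge to the true optimal portfolio when the number of assets is fixed. Consistency therefore does not settle the question behind their study, namely whether robustification gives better portfolios. Their Proposition 4.5 contains a hint: for the usual confidence ellipsoid, the robust counterpart only changes the trade-off between risk and return. We show that an approximate form of this holds for all convex, positively homogeneous, affine equivariant objectives.

Our main results are Theorems 4.1 and 4.4. Both are finite sample statements for normal scale mixtures with $3\le n<S$, valid for every mean, every nonsingular covariance matrix and every compact convex constraint set. For normal returns, the first says, roughly, that such a procedure can only change the risk aversion and add noise. The second says that the plain sample frontier from $(1+\varepsilon)S$ observations matches the robust portfolio in both true risk and true expected return. The error, in units of portfolio risk, is of order $\varepsilon^{-1}S^{-1/2}$ up to logarithmic factors. When $n$ is proportional to $S$, the loss caused by estimation can be of order one in these units. These procedures then recover nothing beyond what a vanishing fraction of additional data would give.

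Earlier work mostly treats one procedure at a time. Scherer [14] also argues that the ellipsoidal robust counterpart leaves the efficient set unchanged. Perret-Gentil and Victoria-Feser [12] advocate robust moment estimators. Kan and Smith [7] and El Karoui [4] analyse the sample frontier under equality constraints. Under a budget constraint, Yang, Couillet and McKay [18] study a particular robust scatter estimator, and Kondor, Pafka and Nagy [8] compare the noise sensitivity of several risk measures. Lam [9] proves a general impossibility of improving on empirical optimization, for smooth problems of fixed dimension. In high-dimensional regression, Bean et al. [3] find the best separable loss.

Reductions to a problem with Gaussian noise are known from Gordon's inequality [6, 16, 17], which needs an objective that is a fixed function of the in-sample returns $(x^TR_s)_s$. They are also known from message passing for rotationally invariant designs [5, 13]. Robust multivariate estimators depend on the whole sample in a complicated way, and an uncertainty set may have any shape. Our argument needs no information about either beyond equivariance and a crude bound on their size. It is a change of variables in the spirit of kinematic formulas [1] and Kac–Rice bounds [2]. The averaging of minors is familiar from finite free convolution [10], and the choice of parameters in Lemma 4.2 mirrors the orthogonality used in [13].

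The restrictions matter. Shrinkage towards a fixed target, box uncertainty sets and the componentwise estimators of [15] are not affine equivariant and are not covered. For heavy tails, our benchmark uses the true scales of the observations, so it is an upper limit rather than a feasible rule.

Section 2 describes the market and the procedures. Section 3 relates the classical estimator to a family of reference portfolios. Section 4 proves the main results, and Section 5 treats resampling.

## 2 Mathematical framework

### 2.1 Market setting

**Assumption 2.1.** *Let $3\le n<S$. The observed returns are*
$$R_s=\mu+\tau_s\Sigma^{1/2}Z_s,\qquad s=1,\dots,S,$$
*where $\Sigma$ is positive definite, the $\tau_s>0$ are fixed, and the $Z_s$ are independent standard normal vectors. The set $X\subset\{x\in\mathbb R^n: x^T\mathbf 1=1\}$ of feasible portfolios is non-empty, compact and convex.*

Normal returns correspond to $\tau_s=1$. Random scales independent of the $Z_s$ are covered by conditioning. This includes the multivariate Student distribution.

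**Notation 2.2.** We write
$$\sigma(x)=\sqrt{x^T\Sigma x},\qquad \theta=\Sigma^{-1/2}\mu,\qquad T=\sum_{s=1}^S\tau_s^{-2},\qquad m=S-1 .$$
We identify a portfolio $x$ with $y=\Sigma^{1/2}x$, so that $\sigma(x)=|y|$ and $\mu^Tx=\theta\cdot y$. The density of $\mathcal N(0,s^2\mathrm{Id})$, in the dimension of its argument, is $\varphi_s$. The letter $C$ denotes absolute constants.

We use two standard facts. An $r$-Lipschitz function of a standard normal vector exceeds its mean by $\zeta r$ with probability at most $\exp(-\zeta^2/2)$. An $m\times n$ standard normal matrix has norm above $3\sqrt S$ with probability at most $\exp(-S/2)$.

### 2.2 Equivariant estimators

The *weighted sample moments* are
$$\hat\mu=\frac1T\sum_s\tau_s^{-2}R_s,\qquad \hat\Sigma=\frac1S\sum_s\tau_s^{-2}(R_s-\hat\mu)(R_s-\hat\mu)^T,$$
and $\hat\sigma(x)=(x^T\hat\Sigma x)^{1/2}$. For normal returns these are the usual sample moments, and $T=S$. We call a finite, convex, positively homogeneous function *sublinear*.

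**Definition 2.3.** *An* equivariant objective *assigns measurably to each sample a possibly randomized sublinear function $\hat f$ on $\mathbb R^n$. For all invertible $A$ and all $b$, it satisfies*
$$\hat f\big(x;(AR_s+b)_s\big)=\hat f\big(A^Tx;(R_s)_s\big)-b^Tx .$$
*In the randomized case this is an equality in law of functions of $x$. The* portfolio estimator *and the* size *of $\hat f$ are*
$$\hat x=\arg\min_{x\in X}\hat f(x),\qquad \Lambda=\max_{x\ne0}\frac{|\hat f(x)+\hat\mu^Tx|}{\hat\sigma(x)} .$$

**Example 2.4.** Let $0<\lambda\le1$. Let $\mathcal U$ be a compact uncertainty set of pairs $(r,\Gamma)$, which are mapped to $(Ar+b,A\Gamma A^T)$ when the sample is transformed. The robust objective of [15], divided by $\lambda$, is
$$\hat f(x)=\max_{(r,\Gamma)\in\mathcal U}\ \tfrac{1-\lambda}{\lambda}\sqrt{x^T\Gamma x}-r^Tx,$$
and it is equivariant. One-point sets give the plug-in rules for sample moments, multivariate M- and S-estimators, and the minimum covariance determinant estimator. Any coherent risk measure of the in-sample returns, such as the conditional value at risk, is also an equivariant objective.

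For normal returns, the confidence ellipsoid of squared radius $\kappa/S$ around the sample mean has $\Lambda=(1-\lambda)/\lambda+\sqrt{\kappa/S}$. A coherent risk measure has $\Lambda\le\sqrt S$.

**Proposition 2.5.** *There are independent standard normal $z\in\mathbb R^n$ and $G\in\mathbb R^{m\times n}$ with*
$$\hat\mu^Tx=(\theta+z/\sqrt T)\cdot y,\qquad \hat\sigma(x)=|Gy|/\sqrt S .$$
*Put $W=G^TG$. For an equivariant objective we have, jointly in law,*
$$\hat f(x)=H(OW^{1/2}y)-(\theta+z/\sqrt T)\cdot y,\qquad \Lambda=\sqrt S\max_{|e|=1}|H(e)| .\tag{2.1}$$
*Here $H$ is a random sublinear function, $O$ is Haar distributed on the orthogonal group, and $H,O,W,z$ are independent.*

*Proof.* Complete the unit vector $c=(\tau_s^{-1})_s/\sqrt T$ to an orthogonal matrix $(c,P)$. The matrix with rows $Z_s^T$ equals $cz^T+PG$ with $z,G$ as stated. The data matrix is then
$$\mathbf 1\big(\mu+\Sigma^{1/2}z/\sqrt T\big)^T+\operatorname{diag}(\tau)PG\Sigma^{1/2},$$
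which gives the first claim. By the polar decomposition, $G$ has the law of $UOW^{1/2}$, where $U$ is uniform among matrices with orthonormal columns and the three factors are independent. Let $H$ be the objective assigned to the data matrix $\operatorname{diag}(\tau)PU$, and apply equivariance with $A^T=OW^{1/2}\Sigma^{1/2}$. □

In particular, the law of $\Lambda$ does not depend on $\mu$ or $\Sigma$. The optimal value in (2.1) is concave in $z$, hence differentiable almost everywhere. Therefore $\hat x$ is almost surely unique.

## 3 Mean-variance optimization and reference portfolios

### 3.1 A two-parameter family

A *classical efficient portfolio* is a minimizer of $(1-\lambda)\hat\sigma(x)-\lambda\hat\mu^Tx$ over $X$ for some $\lambda\in[0,1]$. Equivalently, for some angle $\omega\in[0,\pi/2]$ it maximizes
$$L_\omega(y)=\cos\omega\,(\sqrt T\theta+z)\cdot y-\sin\omega\,|Gy| .$$

**Definition 3.1.** *Let $q(x)=(\mu^Tx,-\sigma(x))$, and let $g$ be standard normal in $\mathbb R^n$. For $p=(u,\alpha)\in[0,\infty)^2$, the* reference portfolio *is*
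$$x^\circ(p)=\arg\max_{x\in X}\ p\cdot q(x)+g^T\Sigma^{1/2}x .$$
*Its law is $Q_p$. The maximal value is $V_g(p)$, and $V(p)=\mathbf E V_g(p)$.*

For $u>0$, this is a Markowitz portfolio for the true covariance matrix and a mean drawn from $\mathcal N(\mu,\Sigma/u^2)$.

### 3.2 The position of the classical estimator

We show that the true risk and return of the classical portfolios correspond to the elliptic arc
$$p_\omega=(\sqrt T\cos\omega,\ \sqrt m\sin\omega).$$
Let $\mathcal P=[0,\sqrt T]\times[0,\sqrt S]$, and define
$$X_p(\kappa)=\{x\in X:\ V(p')\ge V(p)+(p'-p)\cdot q(x)-\kappa\ \text{ for all }p'\in\mathcal P\}.$$
These are the portfolios for which $q(x)$ is an approximate subgradient of $V$ at $p$.

We need the following case of the Gaussian min-max theorem ([6], [17, Theorem 3]). Let $K\subset\mathbb R^n$ be compact, $\psi$ continuous and $c\ge0$. Let $h\in\mathbb R^m$ and $g\in\mathbb R^n$ be independent and standard normal, and put
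$$\Phi=\max_{y\in K}\big[\psi(y)-c|Gy|\big],\qquad \phi=\max_{y\in K}\big[\psi(y)-c(|h||y|+g\cdot y)_+\big].$$
Then $\mathbf P(\Phi>t)\le2\mathbf P(\phi\ge t)$. If $K$ is convex and $\psi$ is concave, then also $\mathbf P(\Phi<t)\le2\mathbf P(\phi\le t)$.

**Proposition 3.2.** *Let $\sigma(x)\le r$ on $X$, let $1\le\zeta\le\sqrt S$, and put $D=S+\sqrt T|\theta|$.*

1. *For each $p\in\mathcal P$, we have $x^\circ(p)\in X_p(C\zeta r)$ except with probability $CD^2\exp(-\zeta^2/2)$.*
2. *Except with probability $CD^3\exp(-\zeta^2/2)$, for all $\omega$ every maximizer of $L_\omega$ lies in $X_{p_\omega}(C\zeta r)$.*

*Proof.* There is a grid of at most $CD^2$ points in $\mathcal P$ such that rounding $p'$ to the grid changes $p'\cdot q(x)$ by at most $2r$, for all $x\in X$. Since $V_g(p')$ is $r$-Lipschitz in $g$, we get $\sup_{\mathcal P}|V_g-V|\le C\zeta r$ with the probability stated in part 1. That part follows from
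$$V_g(p')\ge V_g(p)+(p'-p)\cdot q(x^\circ(p)).$$

For part 2, consider
$$\begin{aligned}\Phi(\omega,p')&=\max_X\big[L_\omega+(p'-p_\omega)\cdot q\big]\\&=\max_X\big[p'\cdot q+\cos\omega\,z\cdot y+\sin\omega\,(\sqrt m|y|-|Gy|)\big].\end{aligned}$$
Apply the min-max theorem conditionally on $z$. Except with probability $3\exp(-\zeta^2/2)$, we have $\big||h|-\sqrt m\big|\le\zeta+1$ and, as $n\le m$, also $|g|\le\sqrt m+\zeta$. Then $(|h||y|+g\cdot y)_+$ differs from $\sqrt m|y|+g\cdot y$ by at most $(\zeta+1)r$. Moreover, $\cos\omega\,z-\sin\omega\,g$ is standard normal. For fixed $(\omega,p')$, except with probability $C\exp(-\zeta^2/2)$, we therefore have
$$\Phi(\omega,p')\le V(p')+C\zeta r,\qquad \Phi(\omega,p_\omega)\ge V(p_\omega)-C\zeta r .\tag{3.1}$$
Only the second inequality needs concavity, and there $\psi$ is linear.

Except with probability $2\exp(-S/2)$, we have $|z|\le2\sqrt S$ and $\|G\|\le3\sqrt S$. All terms in (3.1) are then $CrD$-Lipschitz in $\omega$. Taking also a grid of mesh $1/D$ in $\omega$ makes (3.1) uniform in $(\omega,p')$. Finally, a maximizer $x$ of $L_\omega$ satisfies $\Phi(\omega,p')\ge\Phi(\omega,p_\omega)+(p'-p_\omega)\cdot q(x)$. □

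## 4 Equivariant robustification

### 4.1 The law of a robust portfolio estimator

The classical estimator lies on an ellipse. Our first main result places every equivariant estimator essentially on or inside it. For $\zeta>0$, let
$$\mathcal E_\zeta=\Big\{(u,\alpha)\in[0,\infty)^2:\ \frac{u^2}{T}+\frac{\alpha^2}{(\sqrt S+\zeta)^2}\le1\Big\}.$$

**Theorem 4.1.** *Under Assumption 2.1, let $\hat x$ minimize an equivariant objective of size $\Lambda$. Let $\Lambda_0,\zeta>0$ and $M=\big(3S(1+3\Lambda_0\sqrt T)\big)^{11}$. Then, for every Borel set $\mathcal B$,*
$$\mathbf P(\hat x\in\mathcal B,\ \Lambda\le\Lambda_0)\le M\Big(\sup_{p\in\mathcal E_\zeta}Q_p(\mathcal B)+\exp(-\zeta^2/4)\Big)+\exp(-S/2).$$

The proof first removes $H$ from (2.1), and then removes $W$. We prepare it with two lemmas.

### 4.2 Two comparison inequalities

A *cost* is a lower semicontinuous convex function $\psi$ that is bounded on a non-empty compact convex set $K\not\ni0$ and is $+\infty$ elsewhere. Fix a cost. For sublinear $H$ and an independent standard normal $z$, let
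$$y[H]=\arg\min_y\ H(y)+z\cdot y+\psi(y).$$
For $a\ge0$ and $s>0$, let $P_{a,s}$ be the law of the minimizer of $a|y|+s\,z\cdot y+\psi(y)$. These minimizers are almost surely unique. By compactness, they converge almost surely when the objectives converge uniformly on $K$.

Call $\psi$ *smooth* if its conjugate $\psi^*$ is smooth. The function $\psi^*$ is Lipschitz, so mollifying it approximates any cost by smooth costs, uniformly on the same $K$.

Let $\psi$ be smooth and let $H$ be $C^2$ away from the origin. For $v\in\mathbb R^n$ put
$$y(v)=\nabla\psi^*(-v),\qquad e=e(v)=y(v)/|y(v)| .$$
The minimizers for a given $z$ correspond bijectively to the solutions $v$ of $v-\nabla H(y(v))=z$. Let $A$ and $B$ be the compressions to $e^\perp$ of $\nabla^2H(e)$ and $\nabla^2\psi^*(-v)/|y(v)|$. They are positive semidefinite matrices of order $N=n-1$. Since $\nabla^2H(e)e=0$, the Jacobian of $v\mapsto z$ is $\det(\mathrm{Id}+AB)$. For bounded continuous $\chi\ge0$, the area formula gives
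$$\mathbf E\chi(y[H])=\int\chi(y(v))\,\varphi_1(v-\nabla H(e))\det(\mathrm{Id}+AB)\,dv .\tag{4.1}$$

Write $\operatorname{tr}_k$ for the sum of the principal minors of order $k$, with $\operatorname{tr}_0=1$. The same formula for $a|\cdot|$ and noise level $s$, together with $\det(\mathrm{Id}+aB)\ge a^k\operatorname{tr}_kB$, gives for $a>0$
$$\int\chi(y(v))\,\varphi_s(v-ae)\operatorname{tr}_kB\,dv\le a^{-k}P_{a,s}\chi .\tag{4.2}$$
We also use a one-dimensional bound, which follows from the Cauchy–Schwarz inequality in the exponent:
$$\varphi_1(\xi-t)\le s\exp\Big(\frac{(a-t)^2}{2(s^2-1)}\Big)\varphi_s(\xi-a),\qquad s>1 .\tag{4.3}$$

**Lemma 4.2.** *Let $H$ be sublinear with $|H|\le\rho$ on the unit sphere, where $\rho\ge1$. Let $O$ be Haar distributed. There is a probability measure $\pi$ on $[0,3n\rho]\times[1,3n\rho]$, not depending on the cost, such that for all costs and all Borel sets*
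$$\mathbf P\big(y[H\circ O]\in\mathcal B\big)\le(3n)^5\rho^4\int P_{a,s}(\mathcal B)\,\pi(da,ds).$$

*Proof.* Assume first that $\psi$ is smooth and that $H$ is smooth away from the origin.

Step 1: We average the Jacobian. For fixed $v$, the vector $e'=Oe$ is uniform on the sphere. Write $\nabla H(e')=te'+b\nu'$ with $b\ge0$ and a unit vector $\nu'\perp e'$. Then $t^2+b^2\le\rho^2$, and
$$\nabla(H\circ O)(e)=te+b\nu,\qquad \nu=O^T\nu' .$$
Given $e'$, the vector $\nu$ is uniform on the unit sphere of $e^\perp$. The numbers $t$, $b$ and $\operatorname{tr}_kA$ depend only on $e'$.

Given $(e',\nu)$, the law of $A$ is invariant under orthogonal maps of $e^\perp$ that fix $\nu$. Take an orthonormal basis of $e^\perp$ containing $\nu$, and let $\wedge^kA$ be the matrix of minors of order $k$. Sign changes of the other basis vectors show that the conditional mean of $\wedge^kA$ is diagonal. Permutations show that its diagonal is constant on each of two classes of index sets, those containing $\nu$ and the others. Each non-empty class has at least $\binom Nk/N$ members. Since $\det(\mathrm{Id}+AB)=\sum_k\operatorname{tr}(\wedge^kA\,\wedge^kB)$, we obtain
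$$\mathbf E\big[\det(\mathrm{Id}+AB)\mid e',\nu\big]\le N\sum_{k=0}^N\binom Nk^{-1}\operatorname{tr}_kA\,\operatorname{tr}_kB .\tag{4.4}$$

Step 2: We replace $b\nu$ by Gaussian noise. For any $a>0$, put
$$\beta^2=b^2+1,\qquad d^2=(a-t)^2+\beta^2,\qquad s^2=1+d^2/N .$$
For $w\in e^\perp$ we have $\mathbf E_\nu\varphi_1(w-b'\nu)=\varphi_1(w)\exp(-b'^2/2)\,\mathbf E_\nu\cosh(b'w\cdot\nu)$. For $b'\in[b,\beta]$, this is at least $\exp(-1/2)$ times its value at $b$. With $\xi\sim\mathcal N(0,(d^2/N)\mathrm{Id})$ in $e^\perp$, it follows that
$$\varphi_s(w)=\mathbf E\varphi_1(w-\xi)\ge\exp(-1/2)\,\mathbf P(b\le|\xi|\le\beta)\,\mathbf E_\nu\varphi_1(w-b\nu).$$
Bounding the density of $\xi$ from below and using $\beta^N-b^N\ge\beta^{N-2}$ gives
$$\mathbf P(b\le|\xi|\le\beta)\ge\Big(\frac N{2d^2}\Big)^{N/2}\exp\Big(-\frac{N\beta^2}{2d^2}\Big)\frac{\beta^{N-2}}{\Gamma(N/2+1)} .$$
Combine this with (4.3) in the direction $e$. By Stirling's formula, $\Gamma(N/2+1)(2/N)^{N/2}\exp(N/2)\le2\sqrt N$, so
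$$\mathbf E_\nu\varphi_1(v-te-b\nu)\le4\sqrt N\,s\beta^2(d/\beta)^N\varphi_s(v-ae).$$
By (4.1), (4.2) and (4.4), any measurable choice $a=a(k,e')>0$ yields
$$\mathbf E\chi(y[H\circ O])\le N\sum_k\mathbf E_{e'}\Big[4\sqrt N s\beta^2\ \frac{(d/\beta)^N}{\binom Nka^k}\ \operatorname{tr}_kA\ P_{a,s}\chi\Big].\tag{4.5}$$

Step 3: We choose $a$. Let $\kappa=(k+1)/(N+2)$. Put $a=\kappa L$ and $c=(1-\kappa)L$, where $L>0$ solves
$$(t+c)(a-t)=\beta^2$$
with both factors positive. Both factors increase with $L$, and both are at least $\beta$ at $L=(N+2)(|t|+\beta)$. So the solution exists, and $L\le2(n+1)\rho$.

Put $d_1^2=(t+c)^2+\beta^2$. Then $d^2=(a-t)L$ and $d_1^2=(t+c)L$, so $d\le L$ and $d/\beta=L/d_1$. In particular,
$$a\le3n\rho,\qquad\sqrt Ns\le3n\rho,\qquad\beta^2\le2\rho^2 .$$
As $k+1$ is a mode of the binomial law with parameters $N+2$ and $\kappa$,
$$\binom Nk\kappa^k(1-\kappa)^{N-k}\ge\binom{N+2}{k+1}\kappa^{k+1}(1-\kappa)^{N+1-k}\ge\frac1{N+3}.$$
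For $\gamma\in[c,c+1/N]$ we have $|\nabla H(e')+\gamma e'|\le d_1(1+1/N)$, because $d_1\ge1$. Hence
$$\frac{(d/\beta)^N}{\binom Nka^k}\le(N+3)\frac{c^{N-k}}{d_1^N}\le3N(N+3)\int_0^{2(n+1)\rho+1}\frac{\gamma^{N-k}\,d\gamma}{|\nabla H(e')+\gamma e'|^N}.$$

Step 4: We bound the total weight in (4.5). The sum $\sum_k\gamma^{N-k}\operatorname{tr}_kA=\det(A+\gamma\,\mathrm{Id})$ is the Jacobian of the map
$$(e',\gamma)\mapsto\nabla H(e')+\gamma e' .$$
This map is injective for $\gamma>0$, because $\nabla H(e')$ is the projection of the image point onto the convex set $\partial H(0)$. On the range of integration, its image lies in the ball of radius $\frac{10}3n\rho$. The integral of $|w|^{-N}$ over a centred ball in $\mathbb R^n$, divided by the area of the unit sphere, equals the radius. The total weight is therefore at most
$$N\cdot24n\rho^3\cdot3N(N+3)\cdot\tfrac{10}3n\rho\le(3n)^5\rho^4,$$
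where we used $N^2(N+3)\le n^3$. Normalizing the weights defines $\pi$.

Step 5: The measure $\pi$ does not depend on $\psi$, so the inequality extends to all costs. A general $H$ is approximated by its averages over rotations with smooth densities concentrated near the identity. These averages are sublinear, smooth away from the origin, and bounded by $\rho$ on the sphere. A subsequence of the corresponding measures converges weakly, and $P_{a,s}\chi$ is continuous in $(a,s)$. The inequality thus holds for all bounded continuous $\chi\ge0$, and hence for Borel sets. □

**Lemma 4.3.** *Let $\Psi$ be sublinear on $\mathbb R^m$ and $C^2$ away from the origin, with $|\nabla\Psi|\le\rho$. Let $G\in\mathbb R^{m\times n}$ be standard normal. For all costs, all Borel sets and all $\zeta>0$,*
$$\mathbf P\big(y[\Psi\circ G]\in\mathcal B,\ \|G\|\le3\sqrt S\big)\le76\,S^{5/2}(2+\rho^2)^{3/2}\Big(\sup P_{a,s}(\mathcal B)+\exp(-\zeta^2/4)\Big).$$
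*The supremum is over $s\ge1$ and $0\le a\le(\sqrt S+\zeta)\sqrt{s^2-1}$.*

*Proof.* Let $\psi$ be smooth. Almost surely $G$ is injective, so (4.1) applies to $\Psi\circ G$.

Step 1: Fix $v$. The vector $\xi=Ge$ is standard normal and independent of the restriction $G_\perp$ of $G$ to $e^\perp$. Put
$$w=\nabla\Psi(\xi),\qquad F=\nabla^2\Psi(\xi),\qquad t=w\cdot\xi .$$
Use an eigenbasis of $B$ in $e^\perp$, and an orthonormal basis of $\mathbb R^m$ whose first vector points along $w$. Let $g_1$ be the first row of $G_\perp$. Then
$$\nabla(\Psi\circ G)(e)=te+|w|g_1,\qquad A=G_\perp^TFG_\perp .$$
Expand $\det(\mathrm{Id}+AB)$ by the Cauchy–Binet formula and condition on $(\xi,g_1)$. Products of minors of $G_\perp$ with different row sets have mean zero, by sign symmetry of a row other than the first. A squared minor of order $k$ has mean $k!$ if it omits the first row, and mean at most $(k-1)!\,|g_1|^2$ otherwise. Thus, when $|g_1|\le3\sqrt S$,
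$$\mathbf E\big[\det(\mathrm{Id}+AB)\mid\xi,g_1\big]\le9S\sum_kk!\operatorname{tr}_kF\,\operatorname{tr}_kB .$$
This suffices, since $|g_1|\le\|G\|$.

Step 2: Put $\beta^2=|w|^2+1/n$ and $s^2=1+\beta^2$. Averaging over $g_1$ produces the variance $1+|w|^2$ in $e^\perp$. Raising it to $s^2$ costs a factor of at most $(1+1/n)^{N/2}\le\exp(1/2)$. With $a=t+\gamma\beta^2$, inequality (4.3) gives
$$\mathbf E_{g_1}\varphi_1(v-te-|w|g_1)\le\exp(1/2)\,s\exp(\gamma^2\beta^2/2)\,\varphi_s(v-ae).$$
By (4.1) and (4.2),
$$\mathbf E\big[\chi(y[\Psi\circ G]);\|G\|\le3\sqrt S\big]\le15S\,\mathbf E_\xi\sum_kk!\operatorname{tr}_kF\ s\,a^{-k}\exp(\gamma^2\beta^2/2)\,P_{a,s}\chi .\tag{4.6}$$
Here $\gamma>\max(0,-t/\beta^2)$ may be chosen freely for each $(k,\xi)$.

Step 3: On this range, $a\gamma$ increases from $0$ to $\infty$, with derivative $a+\gamma\beta^2$. Average the $k$-th term over $\gamma$ with the probability density
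$$(a\gamma)^k\exp(-a\gamma)(a+\gamma\beta^2)/k! .$$
The right side of (4.6), so averaged, is at most
$$15S\iint s(a+\gamma\beta^2)\det(\mathrm{Id}+\gamma F)\,\varphi_1(\xi+\gamma w)\exp\Big(-\frac{\gamma^2}{2n}\Big)P_{a,s}\chi\ d\gamma\,d\xi .$$
Substitute $h=(\xi+\gamma\nabla\Psi(\xi),\ \gamma/\sqrt n)\in\mathbb R^S$. This map is injective because $\nabla\Psi$ is monotone, and its Jacobian is $\det(\mathrm{Id}+\gamma F)/\sqrt n$. The ellipse now comes from the Cauchy–Schwarz inequality:
$$a=(w,1/\sqrt n)\cdot h\le\beta|h|=|h|\sqrt{s^2-1}.$$
Also $s(a+\gamma\beta^2)\le2\sqrt n\,s^3|h|$ and $s^2\le2+\rho^2$. We obtain the bound
$$76\,S^2(2+\rho^2)^{3/2}\int|h|\,P_{a(h),s(h)}\chi\ \varphi_1(h)\,dh,$$
where the integral is over the image of the substitution.

The functions $a(h)$ and $s(h)$ do not depend on $\psi$. The bound therefore extends to all costs and then to Borel sets. To finish, use $\mathbf E|h|\le\sqrt S$ and $\mathbf E[|h|;|h|>\sqrt S+\zeta]\le\sqrt S\exp(-\zeta^2/4)$. □

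*Proof of Theorem 4.1.* Use (2.1), and condition on an $H$ with $\Lambda\le\Lambda_0$. Discard the event $\|W\|>9S$, which has probability at most $\exp(-S/2)$. Put $\eta=1/(3\sqrt{ST})$. Given $W$, we can write
$$-z/\sqrt T=z_1+\eta W^{1/2}z_2,$$
where $z_1\sim\mathcal N(0,\mathrm{Id}/T-\eta^2W)$ and $z_2$ is an independent standard normal vector.

Condition on $(W,z_1)$, divide the objective by $\eta$, and use the variable $W^{1/2}y$. Lemma 4.2 applies to $H/\eta$, with noise $z_2$ and $\rho_0=1+3\Lambda_0\sqrt T$. Its measure $\pi$ does not depend on $(W,z_1)$. At the price of the factor $(3n)^5\rho_0^4$, it is therefore enough to treat, for fixed $(a_0,s_0)\in[0,3n\rho_0]\times[1,3n\rho_0]$, the objective
$$\eta a_0|W^{1/2}y|+(z_1+\eta s_0W^{1/2}z_2)\cdot y-\theta\cdot y .$$

Given $W$, the noise has covariance $\mathrm{Id}/T+\eta^2(s_0^2-1)W$. Write $W=G^TG$ with a new standard normal matrix $G$. After multiplication by $\sqrt T$, the objective has the law of
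$$\Psi(Gy)+z\cdot y-\sqrt T\,\theta\cdot y,\qquad \Psi(\xi)=\frac{a_0|\xi|+\sqrt{s_0^2-1}\ g_0\cdot\xi}{3\sqrt S},$$
with $g_0\in\mathbb R^m$ an independent standard normal vector. Given $g_0$, apply Lemma 4.3 with $\rho=\sqrt S\rho_0(1+|g_0|)$. Since $\mathbf E|g_0|^4\le S^2$ and $S\ge4$, we have $\mathbf E(2+\rho^2)^{3/2}\le10S^3\rho_0^3$.

For the present cost, $P_{a,s}$ is $Q_p$ with $p=(\sqrt T/s,\ a/s)$. The condition $a\le(\sqrt S+\zeta)\sqrt{s^2-1}$ says exactly that $p\in\mathcal E_\zeta$. Finally, the accumulated factor is
$$(3n)^5\rho_0^4\cdot760\,S^{11/2}\rho_0^3\le(3S\rho_0)^{11}=M.\qquad\square$$

### 4.3 Comparison with the classical frontier

We now give the classical estimator a slightly longer sample, of length $S'$, from the model of Assumption 2.1. Put $T'=\sum_{s\le S'}\tau_s^{-2}$.

**Theorem 4.4.** *There is an absolute constant $C_*$ with the following property. Under Assumption 2.1, let $\hat x$ minimize an equivariant objective of size $\Lambda$, based on the first $S$ observations. Let $\varepsilon,\delta\in(0,1)$ and $r,\Lambda_0>0$. Suppose that $S'\ge(1+\varepsilon)S$, $T'\ge(1+\varepsilon)T$ and $C_*\sqrt{\ell/S}<\varepsilon$, where*
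$$\ell=\log\frac{S'(1+\sqrt{T'})(1+\Lambda_0+|\theta|)}{\delta}.$$
*Then the following holds with probability at least $1-\delta$. If $\Lambda\le\Lambda_0$ and $\sigma(\hat x)\le r$, there is a classical efficient portfolio $x'$ for the weighted sample moments of all $S'$ observations with*
$$\sigma(x')\le\sigma(\hat x)+\frac{C_*r}{\varepsilon}\sqrt{\frac\ell S},\qquad \mu^Tx'\ge\mu^T\hat x-\frac{C_*r}{\varepsilon}\sqrt{\frac\ell T}.$$

*Proof.* Step 1: Replace $X$ by $X\cap\{\sigma\le2r\}$, which we may assume to be non-empty. If $\sigma(\hat x)\le r$, this does not change $\hat x$. A portfolio $x'$ as in the statement has $\sigma(x')<2r$, so by convexity it is also efficient for the original set.

Step 2: Let $\zeta=C_0\sqrt\ell$ with a large absolute constant $C_0$. For $C_*$ large enough, $\zeta+1\le\varepsilon\sqrt S/8$. Define $\mathcal P$, $p_\omega$ and $X_p$ using $S'$, $T'$ and $m'=S'-1$, and rescale by
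$$\bar p=\Big(\frac u{\sqrt{T'}},\frac\alpha{\sqrt{m'}}\Big),\qquad \bar q(x)=\big(\sqrt{T'}\mu^Tx,\ -\sqrt{m'}\sigma(x)\big).$$
Then $\bar p_\omega=(\cos\omega,\sin\omega)$. Since $(1+\varepsilon)^{-1/2}\le1-\varepsilon/4$, every $p\in\mathcal E_\zeta$ satisfies $|\bar p|\le1-\varepsilon/8$. In particular $\mathcal E_\zeta\subset\mathcal P$.

Let $\kappa=C\zeta r$ be the tolerance from Proposition 3.2. Apply Theorem 4.1 to the complement of the compact set $\bigcup_{p\in\mathcal E_\zeta}X_p(\kappa)$, bounding its reference probabilities by part 1 of that proposition. Apply part 2 to the longer sample. Both $M$ and $D$ are at most $\exp(C\ell)$. For large $C_0$, the following statements thus hold together with probability at least $1-\delta$:

* If $\Lambda\le\Lambda_0$, then $\hat x\in X_p(\kappa)$ for some $p\in\mathcal E_\zeta$.
* For every $\omega$, each classical portfolio $x$ with angle $\omega$ lies in $X_{p_\omega}(\kappa)$.

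Adding the two subgradient inequalities gives
$$(\bar p_\omega-\bar p)\cdot\big(\bar q(x)-\bar q(\hat x)\big)\ge-2\kappa .\tag{4.7}$$

Step 3: Restrict $\omega$ to the interval $[\arcsin\bar p_2,\ \arccos\bar p_1]$. There both coordinates of $\bar p_\omega-\bar p$ are nonnegative, and their sum is at least $\varepsilon/8$. Put
$$\Delta(x)=\bar q(x)-\bar q(\hat x)+\frac{16\kappa}{\varepsilon}(1,1).$$
By (4.7), $(\bar p_\omega-\bar p)\cdot\Delta(x)\ge0$. Hence $\Delta_1\ge0$ or $\Delta_2\ge0$ throughout. At the left endpoint $\Delta_1\ge0$, and at the right endpoint $\Delta_2\ge0$.

The set of pairs $(\omega,x)$ with $x$ optimal for $\omega$ is compact and has non-empty convex fibres over this interval. It is therefore connected. The closed sets $\{\Delta_1\ge0\}$ and $\{\Delta_2\ge0\}$ are non-empty and cover it, so they intersect. Any point of the intersection gives the required $x'$. □

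**Corollary 4.5.** *Consider normal markets and equivariant objectives indexed by $S\to\infty$, where $3\le n<S$ and $n,\mu,\Sigma,X$ may vary with $S$. Suppose that $\log(1+\Lambda+|\theta|)=o_P(S)$ and $\sigma(\hat x)=O_P(1)$. Then, for some $S'=(1+o(1))S$, the ordinary sample frontier from $S'$ observations contains portfolios $x'$ with*
$$\sigma(x')\le\sigma(\hat x)+o_P(1),\qquad\mu^Tx'\ge\mu^T\hat x-o_P(1).$$

*Proof.* Choose $\Lambda_0=\exp(o(S))$ with $\mathbf P(\Lambda>\Lambda_0)\to0$, and take $\delta=1/S$. The value $\ell_0$ of $\ell$ at $S'=2S$ is $o(S)$. Apply Theorem 4.4 with $\varepsilon=(\ell_0/S)^{1/4}$, $r=\varepsilon^{-1/2}$ and $S'=\lceil(1+\varepsilon)S\rceil$. □

**Remark 4.6.** The theorem compares a portfolio with a frontier. It does not say how to find the matching trade-off parameter from the data. By a union bound, it holds for $J$ objectives at once with $\delta/J$ in place of $\delta$, so any data-driven choice among them is also covered.

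For Student returns with $\nu>2$ degrees of freedom and covariance $\Sigma$, we have $T/S\to\nu/(\nu-2)$. Heavy tails thus leave room for a gain over the unweighted moments. The theorem limits this gain to what correct weighting of the observations achieves.

## 5 Resampled portfolios

Michaud's procedure [11], in the general form of [15], draws a new sample from an elliptical law with the estimated parameters and optimizes again. Suppose that the estimators at both stages are affine equivariant and that $\lambda>0$. The bootstrapped objective, divided by $\lambda$, is then a randomized equivariant objective, whatever the resampling generator. Theorems 4.1 and 4.4 apply to each single bootstrapped portfolio.

The resampled portfolio is the conditional mean of the bootstrapped portfolios. It does not obey Theorem 4.4.

**Proposition 5.1.** *Fix an integer $J\ge1$ and put $b=1/(110\sqrt J)$. Let returns be normal with $\mu=0$ and $\Sigma=n\,\mathrm{Id}$. Let $S=2n$ and*
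$$X=\{x:\ x^T\mathbf 1=1,\ \sigma(x-\mathbf 1/n)\le b\}.$$
*As $n\to\infty$, with probability tending to one, every classical efficient portfolio from $JS$ observations has variance $1+b^2$. The resampled portfolio from $S$ observations, with $\lambda=1$, sample moments and normal resamples of length $S$, has variance $1+b^2/2+o_P(1)$.*

*Proof.* The feasible points are $y=e+w$, where $e=\mathbf 1/\sqrt n$, $w\perp e$ and $|w|\le b$. For the sample of length $JS$, a maximizer of $L_\omega$ with $|w|<b$ satisfies
$$\cos\omega\,z_\perp=\sin\omega\,G_\perp^TGy/|Gy| .$$
With probability tending to one, $\|G\|\le3\sqrt{JS}$ and $|Ge|\ge\sqrt{JS}/2$. Then $Gy/|Gy|$ is within $12b$ of $Ge/|Ge|$. With $g=G_\perp^TGe/|Ge|$, this gives
$$|\cos\omega\,z_\perp-\sin\omega\,g|\le36b\sqrt{JS}<\sqrt n/2 .$$
But $z_\perp$ and $g$ are independent standard normal vectors in $e^\perp$, so the left side is $(1+o_P(1))\sqrt n$, uniformly in $\omega$. Hence $|w|=b$ along the whole frontier.

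Now let $z$ and $G$ refer to the sample of length $S$. The bootstrapped portfolio has $w=b\tilde z/|\tilde z|$, where $\tilde z=z_\perp+G_\perp^Tg_0/\sqrt S$ and $g_0$ is an independent standard normal vector. Given $g_0$, the vector $\tilde z$ is normal with covariance $(1+|g_0|^2/S)\mathrm{Id}$. Thus $|\tilde z|/\sqrt{2n}\to1$ in $L^1$. The conditional mean of $w$ given the sample is therefore $bz_\perp/\sqrt{2n}+o_P(1)$, and its squared norm tends to $b^2/2$. □

## 6 Summary

For normal scale mixtures with $3\le n<S$, we have bounded the law of every portfolio obtained from a sublinear, affine equivariant objective by a two-parameter family of noisy Markowitz portfolios. The parameters lie in an ellipse, and the classical estimator with correctly weighted observations traces its boundary. Under normality and the growth conditions of Corollary 4.5, such a robustification is therefore worth at most a vanishing fraction of additional data.

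A larger gain has to come from leaving this class, for example by using the asset coordinates or a shrinkage target, or by averaging optimized portfolios. Proposition 5.1 shows that averaging can give such a gain. We have not determined for which markets and constraints it does.
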